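# A Tight Runtime Bound for the Single-Objective (1+1) EA on Directed Shortest Path Problems with Moderately Large Weights

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Runtime bounds for evolutionary algorithms on weighted problems often grow with the number of bits in the weights. For the single source shortest path (SSSP) problem with the sum of the distances as fitness, Baswana, Biswas, Doerr, Friedrich, Kurur and Neumann [FOGA 2009] proved an upper bound of $O(n^3\log(n+w_{\max}))$ and a lower bound of $\Omega(n^3)$ for the (1+1) EA. We ask whether each additional bit can really cost another $\Theta(n^3)$ evaluations, and show that over a wide range it can. For every fixed $0<\varepsilon<1/2$ and every $W$ with $n^{1+\varepsilon}\le W\le 2^{n^{1/2-\varepsilon}}$, the worst-case expected optimization time on directed $n$-vertex graphs with weights in $\{1,\dots,W\}$ is $\Theta(n^3\log W)$. In particular, weights of at most $n^2$ already make the single-objective approach asymptotically slower than the multi-objective one in the worst case.

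## 1. INTRODUCTION

A standard way to analyze an evolutionary algorithm (EA) is to show that each step removes, in expectation, a fixed fraction of the distance to the optimal fitness [6, 8]. The resulting bounds contain the logarithm of the largest weight $w_{\max}$. This factor can be an artifact of the proof. For linear pseudo-Boolean functions, a better potential function removes it [6].

For the single source shortest path (SSSP) problem, Scharnow, Tinnefeld and Wegener [10] showed that a (1+1) EA with one objective per vertex needs expected time $O(n^3)$, whatever the weights are. Doerr, Happ and Klein [2] gave a tight analysis of that algorithm. Baswana et al. [1] analyzed the variant that adds the objectives up. They proved an upper bound of $O(n^3\log(n+w_{\max}))$ and gave a graph that requires $\Omega(n^3)$ steps.

Later work made the constant in the upper bound explicit [6] and improved the bound for sparse graphs by changing the representation [5]. Reichel and Skutella [9] studied how far weights can be shrunk without changing the behavior of a search heuristic. We know of no published lower bound above $\Omega(n^3)$ for the algorithm of [1].

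The upper bound allows $\Theta(n^3)$ steps for every bit of the weights. In the lower bound of [1], this is the time needed to build one path through all vertices, edge by edge. Can a graph force the EA to do that much work again for every bit?

We show that it can. For fixed $\varepsilon>0$ and $n^{1+\varepsilon}\le W\le 2^{n^{1/2-\varepsilon}}$, we construct a directed graph with weights at most $W$ on which the EA needs $\Omega(n^3\log W)$ steps with probability $1-n^{-\Omega(1)}$. In this range the upper bound of [1] is therefore optimal up to a constant factor, and adding up the objectives costs a factor of $\Theta(\log W)$ in the worst case.

The graph contains two long shortest paths. Whenever the fitness halves, the same step destroys one of them with constant probability. The main difficulty is to keep the fitness from halving again while that path is rebuilt. We do this with a barrier that the EA itself keeps moving ahead of the next improvement.

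Two ingredients are known. Long paths that must be built in order underlie the lower bounds in [1, 2]. Slowdowns caused by changing several positions at once are known for bit strings [3], and harmful changes that accompany good ones drive the hard monotone functions of [4].

Section 2 defines the algorithm, and Section 3 gives three lemmas on mutation steps. Section 4 describes the graph, and Section 5 proves the lower bound. Section 6 lists what remains open.

## 2. ALGORITHM

Let $G=(V,E)$ be a directed graph with $n$ vertices, positive integer weights $w$, and a source $s$ from which all vertices are reachable. An individual assigns a predecessor $\mathbf u(v)\ne v$ to each $v\neq s$. We say that it *uses* the pairs $(\mathbf u(v),v)$.

A vertex $v$ is *connected* if the used edges of $G$ contain a path from $s$ to $v$. Its *value* $f(v)$ is then the length of this path. Otherwise its value is the penalty $nw_{\max}$. The fitness is $f=\sum_v f(v)$.

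The (1+1) EA of [1] starts with a uniformly random individual. Let $U=(n-1)^2$. In each step it draws $S$ from the Poisson distribution with mean 1. It then draws $S+1$ *proposals* independently and uniformly from the $U$ pairs $(x,y)$ with $y\notin\{s,x\}$. They are applied in order, where $(x,y)$ *touches* $y$ and sets $\mathbf u(y):=x$. The offspring is accepted if its fitness is not larger than the parent's.

Step $t$ produces the individual at time $t$, and its *gain* is the resulting decrease in fitness. The optimization time is the number of steps until the fitness is minimal.

**THEOREM 1** ([1, Theorem 3]). *The expected optimization time is $O(n^3(\log n+\log w_{\max}))$.*

The $r$-th factorial moment of $S+1$ is $r+1$. Hence
$$\Pr[\text{a step proposes $r$ given distinct pairs}]\le (2/U)^r. \tag{1}$$

A step is *clean for* $(x,y)$ if this is its only proposal, which has probability $1/(eU)$. Such a step moves the values of $y$ and its descendants in the same direction and changes no others. So it is accepted exactly if it does not raise $f(y)$. In particular, it is accepted if $y$ is not connected. It is also accepted if $(x,y)$ is an edge whose *reduced cost*
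$$\rho(x,y)=f(x)+w(x,y)-f(y)$$
is at most 0, and then it gains at least $-\rho(x,y)$.

Throughout, $n$ is sufficiently large.

## 3. MUTATION STEPS

The lemmas of this section hold for all graphs. Consider a sequence of proposals, and let $f$ and $f'$ denote the values in the parent and the offspring. The *core* of the sequence is the subsequence of proposals that touch vertices $y$ with $f'(y)<f(y)$. The first lemma is the usual argument for combining two policies in dynamic programming.

**LEMMA 2.** *Applying only the core gives values $f''(v)\le\min\{f(v),f'(v)\}$ for all $v$. If the whole sequence is accepted, the core alone gains at least $\sum_v\max\{f'(v)-f(v),0\}$.*

*Proof.* We use induction on $\mu(v)=\min\{f(v),f'(v)\}$. The claim is trivial if $v=s$ or $\mu(v)$ is the penalty. Otherwise let $x$ be the predecessor of $v$ after applying the core. It is also the predecessor of $v$ in an individual attaining $\mu(v)$, so $\mu(x)+w(x,v)\le\mu(v)$. By induction $x$ is connected and $f''(v)=f''(x)+w(x,v)\le\mu(v)$.

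The second claim follows because in an accepted step the total decrease of values is at least the total increase. □

**LEMMA 3.** *Let $\mathcal F$ be a family of nonempty proposal sequences, and let $\phi$ be the probability that a step belongs to $\mathcal F$. A step has a subsequence in $\mathcal F$ with probability at most $2e\phi$. It has such a subsequence and a further proposal from a given set $X$ with probability at most $3e\phi|X|/U$.*

*Proof.* Let $\phi_i$ be the probability that $i$ random proposals form a member of $\mathcal F$. Then $\phi=\sum_{i\ge1}\phi_i/(e(i-1)!)$. The claims follow from union bounds, since
$$\mathbb E\binom{S+1}{i}=\frac{i+1}{i!}\le\frac2{(i-1)!},\qquad 
\mathbb E\Big[(S+1)\binom Si\Big]=\frac{i+2}{i!}\le\frac3{(i-1)!}.\qquad\square$$

The last lemma limits how fast a path can be built while its vertices are drawn to another predecessor. Put $\sigma=\lfloor U/20\rfloor$. Fix a path $y_0,\dots,y_m$, a vertex $z$ outside it, and a time $t\ge\sigma$. A *crossing* is a sequence of times $t<T_1\le\dots\le T_m$ with the following property: every clean step for $(z,y_p)$ in $(t-\sigma,T_p]$ is followed by a proposal of $(y_{p-1},y_p)$ no later than $T_p$. Its *duration* is $T_m-t$.

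**LEMMA 4.** *There is an absolute integer constant $\gamma\ge2$ such that, for large $m$, a crossing of duration at most $mU/\gamma$ exists with probability at most $2e^{-m/1000}$.*

*Proof.* Let $I_j=(t+(j-1)\sigma,\,t+j\sigma]$, and define $j_p$ by $T_p\in I_{j_p}$. Then $1\le j_1\le\dots\le j_m\le\lceil21m/\gamma\rceil$. For $\gamma$ large enough there are at most $e^{m/1000}$ such sequences. Fix one.

Let $X$ be the set of $p$ for which $I_{j_p-1}$ contains a clean step for $(z,y_p)$. Each $p$ lies in $X$ with probability at least $1/60$. These are occupancy events for different bins, so they are negatively associated and Chernoff bounds apply [7]. Hence $|X|\ge m/120$ except with probability $e^{-m/480}$.

Now condition on all clean steps for the pairs $(z,y_p)$. The other steps remain independent and satisfy (1) with 3 in place of 2. A crossing requires that $(y_{p-1},y_p)$ is proposed in $I_{j_p-1}\cup I_{j_p}$ for every $p\in X$. This has probability at most $(2\sigma\cdot3/U)^{|X|}\le0.3^{|X|}$. A union bound over the sequences finishes the proof. □

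## 4. WORST CASE GRAPH

Fix $0<\varepsilon<1/2$ and let $n^{1+\varepsilon}\le W\le2^{n^{1/2-\varepsilon}}$. Implicit constants may depend on $\varepsilon$. Put
$$K=\Big\lfloor\log_2\frac{W}{4n\lceil\ln n\rceil}\Big\rfloor,\qquad \theta_k=2^{K-k+1}n\lceil\ln n\rceil\quad(0\le k\le K).$$
Then $K=\Theta(\log W)$, $K\le n^{1/2-\varepsilon}$ and $n=o(\theta_K)$. The sizes of the parts of the graph are given by
$$h=\lceil6/\varepsilon\rceil,\quad L=\lceil\sqrt n\rceil,\quad R=\Big\lfloor\frac{n}{10^7h\gamma^4L}\Big\rfloor,\quad P=RL,\quad D_0=20\gamma P,\quad D_1=5\gamma D_0,$$
$$\beta=500\gamma^3,\quad N=\beta R,\quad M=4\gamma L,\quad Q=NM,\quad B=100Q/P.$$
Here $P,Q=\Theta(n)$, $Q\le n/(5000h)$, $K=o(R)$, and $B$ is an integer constant.

The graph $G_{n,W}$ contains the source $s$, a *hub* $H$, and two *systems*. System $b\in\{0,1\}$ has the following parts.

- The *timer* is a path $s=v_0,v_1,v_2,\dots$ with $2P+D_b+(N+2K)L$ edges. For $0\le a\le N+2K$, the vertex at position $2P+D_b+aL$ is *tap* $a$.
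- Each of $v_1,\dots,v_{2P}$ has edges to $B$ private *leaves*.
- The *conveyor* is a path $c_1,\dots,c_Q$, divided into *blocks* $1,\dots,N$ of $M$ consecutive vertices.
- Each block has $h$ further vertices, its *relays*.

The edges of these paths are *chain edges*. The remaining vertices form a set $J$ of *satellites*. The table lists all edges.

| Edge | Weight |
|---|---|
| $(s,H)$ | $\theta_0$ |
| $(H,s)$, which only fixes $w_{\max}$ | $2\theta_0\le W$ |
| chain edges, edges to leaves, $(c_Q,H)$ | $1$ |
| from $H$ to each satellite and each $v_p$, $p\ge1$ | $1$ |
| from $H$ to each relay | $\theta_K/2$ |
| $(H,c_q)$ | $2q$ |
| *satellite edges*, from each satellite to $v_p$, $1\le p\le P$ | $2p$ |
| edges of *scale* $k\in\{1,\dots,K\}$, from tap $2k+i$ (say $v_p$) to each relay of block $i$ | $\theta_k-p$ |
| from each relay to each $c_q$ in its block | $(\beta-1)(Q-q)+1$ |

**THEOREM 5.** *With probability $1-n^{-\Omega(1)}$, the optimization time of the (1+1) EA on $G_{n,W}$ is $\Omega(n^3\log W)$.*

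Together with Theorem 1 this determines the worst case.

**COROLLARY 6.** *Fix $0<\varepsilon<1/2$. For $n^{1+\varepsilon}\le W\le2^{n^{1/2-\varepsilon}}$, the largest expected optimization time on directed $n$-vertex graphs with weights in $\{1,\dots,W\}$ is $\Theta(n^3\log W)$.*

The idea is as follows. As a timer grows, it offers each scale to one block after another. Later entry points into the conveyor are slightly cheaper, so the vertices of each new block leave their chain edges for a relay. This creates a moving barrier that keeps the next scale away from the hub.

The other, younger system can deliver the next scale instead. This halves the fitness, and with constant probability the same step destroys the older timer through a satellite edge. If it does not, the older system regains the hub with a gain too small to destroy a timer. This removes the barrier of the younger system, which then tries again with the next scale. So a failed attempt costs only one bit, while a successful one costs the EA $\Omega(n^3)$ steps.

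We now fix the terms needed to prove this.

**Live vertices and offers.** A vertex other than $H$ is *live* if it is connected and its path avoids $H$. Otherwise it is *dead*, and its value is at least $f(H)$. The live vertices of a timer form a prefix, and a live $v_p$ has value $p$. The *age* of a system is the index of its last live tap, if there is one.

A live relay, a live conveyor vertex, or the hub has *scale* $k$ if its path contains an edge of scale $k$. The hub has scale 0 if it uses $(s,H)$. A system of age at least $2k+i$ *offers* scale $k$ to block $i$. Its offer to a vertex $c_q$ of this block is
$$o_k(q)=\theta_k+\beta(Q-q)+2=\theta_k+O(n).$$
For a connected $c_q$ put $\hat f(c_q)=f(c_q)+Q-q+1$. Depending on the predecessor of $c_q$,
$$\hat f(c_q)\ \begin{cases}=\hat f(c_{q-1})&\text{for }c_{q-1},\\ =o_k(q)&\text{for a live relay of scale }k,\\ =f(H)+Q+q+1&\text{for }H,\\ \ge f(H)+\theta_K/2&\text{for a dead relay.}\end{cases}\tag2$$
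If $H$ has scale $k\ge1$ and its path enters a conveyor at $c_q$, then $f(H)=o_k(q)$.

**Excess.** If $H$ has scale $k$, the *excess* is $f/\theta_k-|J|$. We use three thresholds.

- If the excess is at most $500Q$, then $f<2|J|\theta_k<2n\theta_k$. From then on all vertices stay connected and the scale of $H$ stays at least $k$.
- If the excess is below $100Q=PB$, fewer than $PB$ leaves are dead. Then $v_{P+1}$ is live in both timers and no satellite edge is used.
- If the excess is at most $10Q$, we call the individual *settled*.

**Busy steps.** The vertices other than $s$, the satellites and the leaves are *light*. There are at most $3Q$ of them, and $400Q$ leaves, so $|J|\ge0.99n$. An edge is *light* if it enters a light vertex and is not a satellite edge. There are at most $3hQ\le n/100$ light edges. A step is *busy* if at least two of its proposals are light edges.

Suppose that all vertices are connected before and after a step. The value of a vertex then changes by the sum of the reduced costs of the new edges on its new path. Satellite edges have nonnegative reduced cost, since $f(v_p)\le f(H)+1+2p$ by induction on $p$. This gives the following fact.

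> (∗) If an accepted step is not busy, a light edge that it installs has reduced cost at most 0. If moreover no satellite edge is used afterwards, the step raises no value.

## 5. LOWER BOUND

We start with properties of the proposals alone. A *quiet window* consists of eight consecutive *rounds* of $\lceil6U\ln n\rceil$ steps, such that no step is busy and every round contains a clean step for every light edge.

**LEMMA 7.** *With probability $1-O(1/n)$, the following hold during the first $n^4$ steps.*

*a) Every crossing of $m\ge L$ consecutive chain edges has duration more than $mU/\gamma$.*

*b) Any $3LU$ consecutive steps contain clean steps for any $L$ consecutive chain edges, in path order.*

*c) Any $n^{1/4}U$ consecutive steps contain a quiet window.*

*d) For any block and any $7LU$ consecutive steps, the block has a relay none of whose incoming edges is proposed in a busy step.*

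*Proof.* Part a) follows from Lemma 4, and b) from a Chernoff bound, as $3>e$.

A step is busy with probability at most $\frac32(n/(100U))^2$. So eight rounds contain no busy step with probability at least $n^{-1/100}$. Conditioned on this, a given round has no clean step for a given edge with probability at most $n^{-6/e}$. Hence the rounds form a quiet window with probability at least $n^{-1/100}/2$. Disjoint windows are independent, which gives c).

For d), fix the block and the interval. Some busy step proposes an edge into a given relay with probability $O(LU\cdot Kn/U^2)=O(n^{-\varepsilon})$. Some single step proposes edges into $r\ge2$ given relays with probability $O(LU(K/U)^r)=O(n^{-\varepsilon r})$. Summing over the partitions of the $h$ relays, d) fails with probability $O(n^{-\varepsilon h})=O(n^{-6})$. There are at most $n^5$ choices of block and interval. □

Assume from now on that these properties hold. A clean step for $(H,v_p)$ is accepted whenever $v_p$ is dead. Thus the times at which successive timer vertices first become live form a crossing, and a) gives the following speed limit.

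> (∗∗) If $v_p$ is dead throughout $[t-\sigma,t]$ and $m\ge L$, then $v_{p+m}$ stays dead up to time $t+(m+1)U/\gamma$.

We say that a system *runs* during a time interval if its tap 0 is dead at the first $\sigma+1$ times and no live vertex of its timer dies during the interval. By (∗∗) and b), a running system spends between $LU/\gamma$ and $3LU$ steps at each age.

A *drop* is an accepted step that increases the scale of $H$. It is a *cut* if a satellite edge is used afterwards. It is *tidy* if no proposal outside its core is a light edge. Let $\tau_k$ be the first time at which $H$ has scale at least $k$.

**LEMMA 8.** *With probability $1-O(n^{-\varepsilon})$, the following hold during the first $n^4$ steps.*

*a) In both timers $v_{2P}$ is dead throughout $[0,\sigma]$. If a timer uses a satellite edge at a time $\tau_k$, $k\ge1$, its vertex $v_{2P}$ is dead throughout $[\tau_k,\tau_k+\sigma]$.*

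*b) At time $PU$ the hub has scale 0 and the excess is at most $500Q$.*

*c) In a step that starts with excess at most $500Q$ and is not a drop, no live timer vertex takes $H$ as its predecessor.*

*d) The excess never stays in $[100Q,500Q]$ for $16PU$ steps without a drop.*

*Proof.* a) If $v_{2P}$ is live at some time in $[0,\sigma]$, each of the first $2P$ chain edges was present initially or was proposed by time $\sigma$. By (1) this has probability at most $(1/(n-1)+2\sigma/U)^{2P}$.

Now let $v_p$ use a satellite edge at time $\tau_k$. With probability $1-O(n^{-1/2})$, its chain edge is not proposed in the next $n^{3/2}$ steps, so all later timer vertices stay dead during them. As in the proof of Lemma 4, the following fails only with probability $e^{-\Omega(\sqrt n)}$. During these steps, $\Omega(\sqrt n)$ of $v_{P+1},\dots,v_{2P}$ receive a clean step for their edge from $H$, and for one of these vertices the chain edge is not proposed in $(\tau_k,\tau_k+\sigma]$. That vertex keeps $v_{2P}$ dead. Summing over $k$ gives failure probability $O(Kn^{-1/2})=O(n^{-\varepsilon})$.

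b) By a) and (∗∗), no tap is live up to time $PU$. We bound the expected time until a tap is live or $f\le(|J|+500Q)\theta_0$. Before that time, $H$ is connected exactly if it uses $(s,H)$.

Suppose that it does. Give each leaf $v$ the path $s,H,v_p,v$, and each other $v\ne s,H$ the path $s,H,v$. Together with $f(H)$, their lengths sum to at most $(|J|+410Q)\theta_0$. Let $g_v=\max\{-\rho,0\}$, where $\rho$ is the reduced cost of the last edge of the path of $v$. Each such edge lies on at most $B+1$ of the paths, so
$$(B+1)\sum_vg_v\ge f-(|J|+410Q)\theta_0=\Omega(f).$$
Clean steps therefore decrease $\ln f$ by $\Omega(1/U)$ per step in expectation. Since $0\le\ln f=O(\sqrt n)$, the expected number of steps with $H$ connected is $O(U\sqrt n)$.

An accepted step that disconnects $H$ raises $f(H)$ by $(2n-1)\theta_0$. By Lemma 2 its core gains at least that much, and a further proposal touches $H$. By Lemma 3, this is at most $3e/(n-1)$ times as likely as a step with such a gain. At most $n$ steps have such a gain. So $H$ is disconnected $O(1)$ times in expectation, each time for at most $eU$ expected steps. By Markov's inequality, b) fails with probability $O(n^{-1/2})$.

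c) Suppose that the $j$-th last live vertex of a timer switches to $H$, which has scale $k$. Then $j$ values rise by at least $\theta_k-n\ge f/(3n)$ each. By Lemmas 2 and 3, this has probability at most $\frac{3e}U\Pr[\text{gain}\ge jf/(3n)]$. Summing over $j$ and both timers gives at most $\frac{18en}U\,\mathbb E[\text{gain}]/f$. The ratio $\text{gain}/f$ is at most the decrease of $\ln f$. So the sum over all steps is $O(n^{-1/2})$.

d) Let $H$ have scale $k$ and let the excess lie in $[100Q,500Q]$. If $v_{2P}$ is dead in some timer, a clean step extending its live prefix gains at least $(B+1)(\theta_k-n)\ge B\theta_k$.

Otherwise all leaves are live, and the light vertices have total value at least $99Q\theta_k$. A clean step for its edge from $H$ brings any light vertex other than $H$ to a value of at most $2\theta_k$. So the gains of these steps sum to at least $93Q\theta_k\ge B\theta_k$.

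In both cases $\min\{1,\text{gain}/(B\theta_k)\}$ has conditional expectation at least $1/(eU)$. By the Chernoff bound for conditional expectations, the sum over $16PU$ such steps exceeds $4P$ except with probability $e^{-\Omega(n)}$. The excess has then fallen by more than $4PB=400Q$. A union bound over the starting times proves d). □

The next lemma shows that drops destroy shortest paths with constant probability.

**LEMMA 9.** *There is a constant $p_0>0$ with the following property. Given that a step from a settled individual is a drop, it is a cut with probability at least $p_0$ and tidy with probability $1-O(1/n)$.*

*If such a drop is tidy and increases the scale by one, it leaves an excess of at most $500Q$ and raises no value in the system on the new path of $H$. If in addition it is not a cut, it raises no value at all and leaves an excess below $100Q$.*

*Proof.* Let $H$ have scale $k$. Let $\mathcal F$ consist of the proposal sequences that increase the scale of $H$, raise no value, and lower the value of every vertex they touch. Let $\phi$ be its probability. The core of every drop lies in $\mathcal F$. By Lemma 3, a drop has probability between $\phi$ and $2e\phi$, and an untidy drop has probability $O(\phi/n)$.

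Take a member of $\mathcal F$ of length $r$. It touches none of $v_1,\dots,v_P$ in either timer, since these are live. At any of its $r+1$ positions, insert one of the $P|J|$ satellite edges of the system that is not on the new path of $H$. The insertion raises at most $203Q$ values, each by at most $\theta_k$, while the satellites gain at least $|J|\theta_k/3$. So the result is a cut.

All sequences obtained in this way are distinct, and each is $1/(rU)$ times as likely as the original. Hence a cut has probability at least $\phi P|J|/U=\Omega(\phi)$.

Now consider a tidy drop to scale $k+1$. Before it, the non-satellites have total value at most $10Q\theta_k=20Q\theta_{k+1}$. So the core leaves an excess of at most $21Q$. The actual offspring differs from that of the core only by satellite edges. These lie in the system that is not on the path of $H$. They raise only the at most $203Q$ values of that system, each by at most $2\theta_{k+1}$. □

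We turn to the conveyors. The following lemma describes the moving barrier.

**LEMMA 10.** *Let $1\le k<K$. Suppose that a system runs during $[t',t^*)$, and that during $[t',t^*]$ all vertices are connected and its age does not exceed $N$. Suppose also that*
$$f(H)\ge o_k((a-2k)M)\tag3$$
*at every time in $[t',t^*)$ at which its age $a$ exceeds $2k$. Then at time $t^*$ its vertex $c_Q$ does not have a scale larger than $k$.*

*Proof.* We consider only times in $[t',t^*]$. Call a vertex *fine* if it has a scale larger than $k$. Let $t_i$ be the first time at which tap $2k+i$ is live, or $\infty$ if there is none. Before $t_{i+2}$ no relay of block $i$ is fine. So a vertex of block $i$ can then be fine only by using its chain edge from a fine vertex.

We show by induction on $i$ that the last vertex of block $i$ is not fine before $t_{i+2}$. This suffices, since $t_{N+2}=\infty$. The case $i=1$ holds because $c_1$ has no incoming chain edge.

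Let $i>1$ and suppose that the last vertex of block $i$ is fine at a time $t<t_{i+2}$. By induction no vertex of this block is fine before $t_{i+1}$. Hence $t_{i+1}\le t\le t_{i+1}+3LU$.

By Lemma 7d), the block has a relay $x$ into which no busy step in $(t_i,t]$ proposes an edge. At times in $[t_i,t)$, the edge of scale $k$ is strictly the best edge into $x$, since a dead relay has value at least $f(H)+\theta_K/2>\theta_k$. By Lemma 7c), $x$ takes this edge by time $t_i+n^{1/4}U$, which is earlier than $t_{i+1}-1-\sigma$. By (∗) it keeps the edge up to time $t-1$.

During this period, let $c_q$ be a vertex of block $i$ that is not fine. If it is live, its path enters the conveyor at a position at most $q$ with a scale at most $k$, so $\hat f(c_q)\ge o_k(q)$. If it is dead, then (2), (3) and $2\beta M\le Q$ give
$$\hat f(c_q)\ge f(H)+Q\ge o_k((i+1)M)+Q\ge o_k(q).$$
In either case a clean step for $(x,c_q)$ is accepted.

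It follows that the times at which the vertices of block $i$ first become fine form a crossing from time $t_{i+1}-1$, with $z=x$. Its duration is at most $3LU+1<MU/\gamma$. This contradicts Lemma 7a). □

A barrier disappears once the value of the hub is sufficiently far below its offers.

**LEMMA 11.** *Consider four consecutive rounds of a quiet window, throughout which $H$ has scale $k$ and the excess is below $100Q$. Let $\eta$ be the initial value of $H$. Suppose that a system initially offers scale $\ell$ to block $i$, and that all its offers of scales below $\ell$ during these rounds exceed $\eta+2Q+1$. Then $f(H)\le o_\ell(iM)$ at the end.*

*Proof.* By (∗) no value rises during these rounds. Put $q^*=iM$ and assume that $f(H)>o_\ell(q^*)$ throughout.

After the first round the relays of block $i$ have value at most $\theta_\ell$. After the second, $\hat f(c_{q^*})\le o_\ell(q^*)$, and the edges from $H$ give $\hat f(c_q)\le\eta+2Q+1$ for all $q$. Since $\eta-f(H)=O(n)=o(\theta_K)$, it follows from (2) that every conveyor vertex from then on uses its chain edge, the hub, or a live relay of scale at least $\ell$.

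For $q>q^*$, follow the used chain edges back from $c_{q-1}$, stopping at $c_{q^*}$ at the latest. This shows that
$$\hat f(c_{q-1})\le\max\{o_\ell(q^*),\,f(H)+Q+q\}<f(H)+Q+q+1 .$$
So for $c_q$ the chain edge is strictly better than the edge from $H$, as is any live relay of scale at least $\ell$. After the third round, therefore, no $c_q$ with $q>q^*$ uses $H$. Hence $\hat f(c_Q)\le o_\ell(q^*)$. The fourth round gives $f(H)\le o_\ell(q^*)$, a contradiction. □

*Proof of Theorem 5.* Assume the conclusions of Lemmas 7 and 8. By Lemma 9 and a Chernoff bound, we may also assume two things about those steps $\tau_k$, $1\le k\le K$, that start from a settled individual of scale $k-1$. All of them are tidy, and at most $(1-p_0/2)K$ of them fail to be cuts. The total failure probability is $O(n^{-\varepsilon})+e^{-\Omega(K)}=n^{-\Omega(1)}$.

We divide the run into *epochs*. The first starts at time 0, and its *junior* is system 0. A new epoch starts at $\tau_1$ and after every later cut. Its *senior* is the system then on the path of $H$, and its *junior* is the other system. We prove the following claim by induction on $k=0,\dots,K-1$.

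> Step $\tau_{k+1}$ starts from a settled individual of scale $k$ and leads to scale $k+1$. The new path of $H$ passes through the junior of the epoch in which the step is made. This junior is running and has age $2k+3$.

Consider the epoch in progress just after $\tau_k$, or the first epoch if $k=0$. Let $t_0$ be its start and $b$ its junior. Let $t^*$ be the earlier of $\tau_{k+1}$ and the first time in the epoch at which the junior's tap $2k+4$ is live.

*Both systems run.* By Lemma 8a) and (∗∗), the taps of a system $b'$ are dead for $D_{b'}U/\gamma\ge20PU$ steps after time 0 and after each cut of its timer. For system 1 the initial period lasts $5D_0U$ steps, and the case $k=0$ below gives $\tau_1\le4D_0U$. So in every epoch the junior's taps are dead up to time $t_0+20PU$.

The excess is at most $500Q$ at time $t_0$ by Lemma 9, or at time $PU$ in the first epoch. By Lemma 8d) it is below $100Q$ at all times in $[t_0+17PU,t^*)$. Earlier drops within the epoch do not affect this. By induction they occur after $t_0+20PU$ and are tidy. They are not cuts, so by Lemma 9 they raise no value and leave the excess below $100Q$.

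Thus no satellite edge is used during $[t_0+17PU,t^*)$. Before that, the path of $H$ must pass through the senior, if there is one, so the senior uses no satellite edge either. By Lemma 8c), the senior keeps running up to time $t^*-1$, and the junior runs from time $t_0+17PU$ on. In the first epoch both systems run from that time on. By Lemma 7b), all leaves are live during $[t_0+20PU,t^*)$, and
$$t^*-t_0\le17PU+3\big(P+D_b+(2K+2)L\big)U\le4D_bU .$$
There are at most $K$ epochs before $\tau_K$, so all times considered are below $n^4$.

*Only the junior can cause the next drop.* In the first epoch this holds because system 1 has no live tap up to time $t^*$.

In a later epoch, the senior's age up to time $t^*$ is at most $2K+2+4\gamma D_1/L\le N$. Once the junior has a live tap, at least $20PU$ steps have passed, so the senior's age is at least $6R$. The senior is therefore older than the junior. Whenever $H$ has scale $k$ before $t^*$, its value is thus at least the senior's best offer of scale $k$. When $H$ has a smaller scale, its value is at least $2\theta_k$. So (3) has held for the senior ever since it started running. By Lemma 10, a drop at time $t^*$ cannot pass through the senior.

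*The junior causes it in time.* A drop through the junior needs its tap $2k+3$ to be live. So, whichever event defines $t^*$, the junior passes through age $2k+2$ before $t^*$. By induction $H$ has scale $k$ during that period. The period contains a quiet window. After this window all light vertices have value at most $2\theta_k$, so the excess is at most $7Q$. The individual is therefore settled from then up to time $t^*-1$.

Suppose that the junior's tap $2k+4$ is live at time $t^*$. Then there is another quiet window before $t^*$, during which the junior has age $2k+3$.

If $k\ge1$, the senior offers scale $k$ to block $5R$, as $6R\ge5R+2K$. Lemma 11 with $\ell=k$ gives $f(H)\le o_k(5RM)$ after the first four rounds. During this window, every offer of the junior of scale at most $k$ is at least
$$o_k(3M)=o_k(5RM)+\beta(5R-3)M\ge o_k(5RM)+4Q .$$
If $k=0$, the junior has no such offers. In both cases we can apply Lemma 11 to the junior in the last four rounds, with $\ell=k+1$ and $i=1$. It gives $f(H)\le o_{k+1}(M)<\theta_k$ before $t^*$, a contradiction.

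Hence $t^*=\tau_{k+1}$, and the junior has age $2k+3$ at this time. It offers no scale above $k+1$, and it keeps running by Lemma 9. This proves the claim.

By the claim, at least $p_0K/2$ of the steps $\tau_1,\dots,\tau_K$ are cuts. After a cut the junior's taps are dead for $20PU$ steps, so no drop occurs during these steps. In an optimal individual $H$ has scale $K$. The optimization time is therefore at least
$$\tau_K\ge(p_0K/2-1)\cdot20PU=\Omega(n^3\log W).\qquad\square$$

## 6. CONCLUSION

On directed graphs with weight bound $W$ between $n^{1+\varepsilon}$ and $2^{n^{1/2-\varepsilon}}$, the single-objective (1+1) EA has worst-case expected optimization time $\Theta(n^3\log W)$. The logarithm in the bound of [1] counts real events: the EA can be made to lose and rebuild a shortest path with $\Omega(n)$ edges $\Omega(\log W)$ times. The multi-objective EA never loses a shortest path, and it needs only $O(n^3)$ expected steps on the same graphs.

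The result is asymptotic, and our constants are very large. It does not cover undirected graphs or weights outside the stated range. In particular, we do not know whether unit weights can force more than a cubic number of steps.

## References

[1] S. Baswana, S. Biswas, B. Doerr, T. Friedrich, P. P. Kurur, and F. Neumann. Computing single source shortest paths using single-objective fitness functions. In *Proc. of FOGA '09*, pages 59–65, 2009.

[2] B. Doerr, E. Happ, and C. Klein. Tight analysis of the (1+1)-EA for the single source shortest path problem. *Evolutionary Computation*, 19(4):673–691, 2011.

[3] B. Doerr, T. Jansen, and C. Klein. Comparing global and local mutations on bit strings. In *Proc. of GECCO '08*, pages 929–936, 2008.

[4] B. Doerr, T. Jansen, D. Sudholt, C. Winzen, and C. Zarges. Mutation rate matters even when optimizing monotonic functions. *Evolutionary Computation*, 21(1):1–27, 2013.

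[5] B. Doerr and D. Johannsen. Edge-based representation beats vertex-based representation in shortest path problems. In *Proc. of GECCO '10*, 2010.

[6] B. Doerr, D. Johannsen, and C. Winzen. Multiplicative drift analysis. *Algorithmica*, 64(4):673–697, 2012.

[7] D. Dubhashi and D. Ranjan. Balls and bins: A study in negative dependence. *Random Structures & Algorithms*, 13(2):99–124, 1998.

[8] F. Neumann and I. Wegener. Randomized local search, evolutionary algorithms, and the minimum spanning tree problem. *Theoretical Computer Science*, 378(1):32–40, 2007.

[9] J. Reichel and M. Skutella. On the size of weights in randomized search heuristics. In *Proc. of FOGA '09*, 2009.

[10] J. Scharnow, K. Tinnefeld, and I. Wegener. The analysis of evolutionary algorithms on sorting and shortest paths problems. *Journal of Mathematical Modelling and Algorithms*, 3(4):349–366, 2004.
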